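\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\BGM}{B_{\mathsf{GM}}}

\begin{document}
\title{SignSGD with Voting on Fixed IID Shards:\\ A Threshold for Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park, Poor, and Lee showed that signSGD with weighted voting converges at rate $\mathcal{O}(1/\sqrt T)$ whenever the sign decoding error probability $P$ is below $1/2$. Their bounds on $P$ require every worker to be unbiased at every iterate. In their experiments, however, a dataset is split once into IID shards, which are then reused. We determine how far the guarantee extends to this setting. With $N$ parameters, $T$ iterations, and $S$ points per shard, it survives when $\min\{N,T,NTP\}\ll S$ and can fail when $\min\{N,T,NTP\}\gg S$. The two conditions match up to a factor polynomial in the number of workers, the batch size, the noise parameters, and $\log(NTS)$. Above the threshold, the average gradient norm of a strongly convex quadratic training loss can grow as $\sqrt T$, under majority, weighted, and federated voting. The cause is that decoding errors record the split in the iterate. We also construct smooth losses with average $\frac12\|\x\|_2^2$ on which majority and federated voting stall for every split and every sufficiently small learning rate.
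\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{raining} a large model on many devices is often limited by the cost of exchanging gradients. SignSGD with majority voting (signSGD-MV) lowers this cost to one bit per coordinate: the workers report the signs of their mini-batch gradients, and the server broadcasts the majority \cite{bernstein}.

Park, Poor, and Lee \cite{park} view the vote as the decoding of a repetition code over parallel binary symmetric channels (BSCs). This leads them to weighted voting, and to federated voting (signSGD-FV), in which the server learns the weights. They show that decoding errors of probability $P<1/2$ cost only a factor $1/(1-2P)$ in the convergence bound. They also show that $P$ decays exponentially in the number of workers, with an exponent governed by the geometric mean of the batch sizes.

The channel model requires each worker's gradient to be unbiased at the current iterate. Yet each worker in \cite{park} owns a fixed part of a finite dataset, which we call a \emph{shard}, and the experiments assign these parts in an IID fashion. A random split makes the workers unbiased at any point chosen in advance. The iterates are not chosen in advance, and so it is natural to ask whether the guarantee extends to them.

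In this paper, we show that it extends up to an explicit threshold and no further. Without decoding errors, the iterates follow deterministic sign descent and carry no information about the split. Each error can leak a little of it. Once the number of errors exceeds the shard size, the iterate can identify the shards and move to points where most of them have the wrong gradient sign. The objective is the training loss throughout, and the average of the workers' full-precision gradients remains unbiased for every split.

\subsection{Related Works}

{\bf Sign-based optimization:} The guarantees in \cite{bernstein,safaryan,park,paz} assume that an honest worker is unbiased, or votes correctly with probability above $1/2$, at every iterate. Known counterexamples use the bias of the sign operation \cite{karimireddy,qin} or local objectives that are heterogeneous by design \cite{chen,jiang}. In our examples, the vote over a random split is reliable at every fixed point. To our knowledge, failure under this condition has not been shown before. Yin et al.\ \cite{yin} control the median of IID local gradients by a covering argument, which needs the local sample size to exceed the dimension. The case $N\ll S$ of our positive result is of that type.

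{\bf Adaptive data analysis:} Hardt and Ullman \cite{hardt} showed that adaptive queries can reconstruct a sample and then exploit it. Medians and votes over a fixed random split were proposed as a defense by Feldman and Steinke \cite{feldman} and by Blanc \cite{blanc}. With logarithmically many shards and a fresh subsample of size $B$ for each vote, Blanc's mechanism answers about $(S/B)^2$ queries. In our setting, $N$ queries share one subsample and each has a promised correct answer, and we obtain matching bounds in terms of $P$. Our count of low-error trajectories is the description-length method of \cite{dwork,blum}.

{\bf Memorization by gradient methods:} Storing the sample in the iterate is an established way to prove overfitting in stochastic convex optimization \cite{amir}. Vansover-Hager, Koren, and Livni \cite{vansover} apply it to multi-pass SGD in linear dimension. We borrow this two-phase plan. In those works, the update carries the sample directly, and the population loss suffers. Here the hidden object is the split, only rare decoding errors can write it, and the training loss suffers. We read these errors with a code of Kautz--Singleton type \cite{kautz}.

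\subsection{Contributions}
\begin{itemize}
\item We construct smooth losses with average $\frac12\|\x\|_2^2$ that satisfy the variance assumption of \cite{park}, and on which signSGD-MV and signSGD-FV stall for every split and all small learning rates (Theorem~\ref{thm:stall}). The example has the smallest possible variance threshold for large batches.
\item For a random split, we prove that the rate of \cite{park} holds when $\min\{N,T,NTP\}\ll S$ (Theorem~\ref{thm:safe}), and that divergence is possible when $\min\{N,T,NTP\}\gg S$ (Theorem~\ref{thm:fail}). The gap between the conditions is polynomial in the number of workers, whereas $1/P$ is exponential in it.
\item When both $N$ and $T$ are much larger than $S$, we deduce that about $2\ln(NT/S)/\ln(\BGM/\sigma^2)$ workers are necessary and sufficient for these decoders (Corollary~\ref{cor:workers}). Here $\BGM$ is the geometric mean of the batch sizes and $\sigma^2$ is the normalized variance. With unbiased workers, any number suffices.
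\end{itemize}

\section{Preliminaries}

\subsection{SignSGD on Fixed Shards}

A dataset $\D$ has $K=MS$ points, and the objective is $f(\x)=\frac1K\sum_{d\in\D}F(\x;d)$ for $\x\in\mathbb{R}^N$. A \emph{split} is a partition of $\D$ into shards $\D_1,\dots,\D_M$ of size $S$. A random split is uniform and is drawn once.

{\bf Voting and model update:} At iteration $t$, worker $m$ independently draws a uniform $B_m$-element subset of $\D_m$. It sends the signs $Y^t_{m,n}$ of the coordinates of the average gradient on this mini-batch. We set $\sign(0)=+1$ and $B=\max_mB_m$. The update is
\begin{align}
x^{t+1}_n=x^t_n-\delta\hat U^t_n,\qquad \hat U^t_n=\sign\Big(\sum_{m=1}^Mw^t_{m,n}Y^t_{m,n}\Big).
\end{align}
A vote is \emph{wrong} if it differs from $U^t_n=\sign(\partial_nf(\x^t))$. A \emph{decoding error} is the event $\hat U^t_n\ne U^t_n$.

{\bf Weights:} SignSGD-MV uses equal weights. After an initial phase with equal weights, signSGD-FV uses $w^t_{m,n}=\ln\frac{1-\hat p}{\hat p}$, where $\hat p$ is the fraction of earlier iterations in which worker $m$ disagreed with the decoded sign of coordinate $n$. This weight is infinite at $\hat p=0$, so we clip $\hat p$ to $[p_0,1-p_0]$ for an arbitrary fixed $p_0\in(0,1/2)$.

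\begin{lemma}[Reduction of FV to MV]\label{lem:fv}
Let $M$ be odd, and consider a run of signSGD-MV. Suppose that each coordinate has a time $t_1\le\infty$ and a set $W$ of $(M+1)/2$ workers such that
(i) for every $t<t_1$, at most $p_0t$ of the first $t$ iterations have non-unanimous votes, and
(ii) from iteration $t_1$ on, the members of $W$ vote alike.
Then signSGD-FV with the same mini-batches has the same iterates.
\end{lemma}
\begin{proof}
Use induction on $t$. Up to iteration $t_1$, all clipped estimates equal $p_0$, so the weights are equal and positive. Afterwards, the members of $W$ never disagree with the outcome. They keep the weight $\ln\frac{1-p_0}{p_0}$, which no weight exceeds in absolute value, and so they outvote the rest.
\end{proof}

\subsection{Assumptions and the Guarantee under Pooled Sampling}

We use the assumptions of \cite{park}, with the third written for a single uniform sample from $\D$.

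\begin{assumption}[Lower bound]\label{a1}
$f\ge f^\star$. We write $\Delta=f(\x^1)-f^\star$.
\end{assumption}
\begin{assumption}[Coordinate-wise smoothness]\label{a2}
$|f(\mathbf y)-f(\x)-\langle\nabla f(\x),\mathbf y-\x\rangle|\le\sum_n\frac{L_n}2(y_n-x_n)^2$ for all $\x,\mathbf y$.
\end{assumption}
\begin{assumption}[Normalized variance]\label{a3}
$\frac1K\sum_d(\partial_nF(\x;d)-\partial_nf(\x))^2\le\sigma^2(\partial_nf(\x))^2$ for all $\x$ and $n$.
\end{assumption}

In \emph{pooled sampling}, every worker draws its mini-batch from all of $\D$. The \emph{pooled cross-over probability} of worker $m$ at $(\x,n)$ is its probability of a wrong vote in this model. For fixed $\x$, it is also the probability of a wrong vote under a random split. By Chebyshev's inequality, Assumption~\ref{a3} bounds it by $\sigma^2/B_m$.

For $\mathbf p\in(0,1]^M$, let the random set $E\subseteq[M]$ contain each $m$ independently with probability $p_m$. For nonnegative weights $\mathbf w$, the BSC decoding error probability is
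\begin{align}
P(\mathbf w,\mathbf p)=\mathbb P\big[w(E)\ge w(E^c)\big],\qquad w(E)=\sum_{m\in E}w_m .
\end{align}
A set $E$ is \emph{winning} if $w(E)>w(E^c)$. The weights are \emph{tie-free} if equality never occurs. Put $\pmin=\min_mp_m$ and $\varepsilon=\pmin/(4M)$. Then
\begin{align}\label{eq:slack}
p'_m\le p_m+\varepsilon\ \text{ for all }m\quad\Longrightarrow\quad P(\mathbf w,\mathbf p')\le\tfrac43P(\mathbf w,\mathbf p).
\end{align}
Indeed, by monotonicity we may assume $\mathbf p'\ge\mathbf p$, and then the probability of each set grows by a factor of at most $(1+\frac1{4M})^M<\frac43$.

Finally, define
\begin{align}
G_T=\frac1T\sum_{t=1}^T\|\nabla f(\x^t)\|_1,\qquad \bar G_T=\sqrt{\frac{2\Delta\|\mathbf L\|_1}{T}},\qquad \delta_T=\sqrt{\frac{2\Delta}{T\|\mathbf L\|_1}} .
\end{align}
Under pooled sampling with $\delta=\delta_T$ and decoding error probability at most $P<1/2$ at every point, \cite[Theorem~1]{park} gives $\mathbb E[G_T]\le\bar G_T/(1-2P)$. Below, $C$ denotes a sufficiently large absolute constant, which may differ between statements. The standard concentration inequalities we use can be found in \cite{blm}.

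\section{Learning the Split from Decoding Errors}

\subsection{Noise Tables}

A \emph{table} is a function $c:\D\to\mathbb R$ with positive mean. Let $\hat c$ be $c$ divided by its mean, and let $\rho(c)$ be the variance of $\hat c$ over $\D$. Coordinate $n$ \emph{uses} $c$ at $\x$ if $\partial_nF(\x;d)=\hat c(d)\,\partial_nf(\x)$ for all $d$. When $\partial_nf(\x)\neq0$, a worker then votes correctly if the sum of $c$ over its mini-batch is positive, and wrongly if the sum is negative. Both constructions are built from two kinds of tables.

{\bf Twin tables:} Take a \emph{background} $h:\D\to[-V/B,V/B]$ and disjoint sets $A^-,A^+\subset\D$ of \emph{marked} points. Define
\begin{align}\label{eq:twins}
(c(d),c'(d))=\begin{cases}(-2V,-V),&d\in A^-,\\ (V,2V),&d\in A^+,\\ (h(d),h(d)),&\text{otherwise.}\end{cases}
\end{align}

\begin{lemma}[Twins detect a shared mini-batch]\label{lem:twins}
If a mini-batch has at most one marked point, its sums of $c$ and $c'$ have the same sign. If it has exactly one point of $A^-$ and one of $A^+$, its sum of $c$ is negative and its sum of $c'$ is positive.
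\end{lemma}
\begin{proof}
With no marked point, the sums are equal. Otherwise, the unmarked points contribute less than $V$ in absolute value. A single marked point contributes at least $V$ in absolute value, with the same sign in both tables. One point of each kind contributes $-V$ to $c$ and $V$ to $c'$.
\end{proof}

We assign $c$ and $c'$ to two coordinates that start at the same value, and we call their difference the \emph{gap}. The gap changes only if exactly one of the two is decoded wrongly, which requires some worker to hold two marked points.

{\bf Trap tables:} For a set $\mathcal U\subset\D$ of size $jS$ with $j<M$, let $c_{\mathcal U}$ equal $-\eta$ on $\mathcal U$ and $1$ elsewhere, where $0<\eta<1/B$ is small. A mini-batch has a nonpositive sum exactly when it lies in $\mathcal U$, and
\begin{align}\label{eq:trap}
\rho(c_{\mathcal U})\to\frac j{M-j}\qquad\text{as }\eta\to0 .
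\end{align}
The pooled cross-over probability is at most $(j/M)^{B_m}$. However, a worker whose shard lies in $\mathcal U$ always votes wrongly.

\subsection{An Example for Every Split}

\begin{theorem}[Stalling on an isotropic quadratic]\label{thm:stall}
Let $M\ge3$ be odd, let all $B_m\ge2$, and let $\sigma^2>\frac{M+1}{M-1}$. For every sufficiently large $S$, there are $N$, $\x^1\ne\mathbf 0$, and smooth losses $F(\cdot\,;d)$ with Lipschitz gradients such that $f(\x)=\frac12\|\x\|_2^2$, Assumption~\ref{a3} holds, and the following is true. For every split, both signSGD-MV and signSGD-FV satisfy
\begin{align}
\lim_{\delta\to0}\ \mathbb P\big[f(\x^t)\ge0.99f(\x^1)\text{ for all }t\ge1\big]=1 .
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stall}.
\end{proof}

The losses do not depend on the split, the learning rate, or the horizon. The batches may be arbitrarily large, and hence $P$ arbitrarily small. SignSGD-MV with pooled sampling then converges on the same losses at the rate of \cite{park}.

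\begin{remark}[The variance threshold is exact]
Suppose that $\sigma^2<\frac{M+1}{M-1}$, and put $\theta=1-\sigma\sqrt{(M-1)/(M+1)}>0$. Fix any split and any $(\x,n)$ with $\partial_nf(\x)\ne0$, and let $c=\partial_nF/\partial_nf$. If $(M+1)/2$ shards had a mean of $c$ below $\theta$, the variance of $c$ would exceed $(1-\theta)^2\frac{M+1}{M-1}=\sigma^2$. So a majority of the shards have mean at least $\theta$. Their variances sum to at most $M\sigma^2$. By Chebyshev's inequality, majority voting errs with probability at most $M\sigma^2/(\theta^2\min_mB_m)$. For large batches, it therefore converges for every split.
\end{remark}

\begin{remark}[Nonconvex sample losses are forced]
Suppose that $f$ is strongly convex and every $F(\cdot\,;d)$ is convex. Along each coordinate line, Assumption~\ref{a3} makes $\partial_nF(\cdot\,;d)$ vanish at the minimizer of $f$. Hence $\partial_nF\cdot\partial_nf\ge0$ everywhere, and no nonzero sample gradient has the wrong sign.
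\end{remark}

\section{Convergence Threshold for Random Splits}

The example above uses many coordinates and many iterations. We now determine how many are needed.

\subsection{Convergence below the Threshold}

\begin{theorem}[Convergence on a random split]\label{thm:safe}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let the pooled cross-over probabilities be at most $p_1,\dots,p_M$ at every $(\x,n)$. The weights may depend on earlier votes, provided that every weight vector used is nonnegative and satisfies $P(\mathbf w,\mathbf p)\le P\le1/4$. Let $\delta=\delta_T$ and $0<\alpha<1/3$. If
\begin{align}\label{eq:safe}
S\ge C\Big(\frac{MB}{\pmin}\Big)^2\ln\Big(\frac{2MNT}\alpha\Big)\Big(1+\min\Big\{N,\,T,\,\frac{NTP}\alpha\Big\}\Big),
\end{align}
then $G_T\le3\bar G_T/\alpha$ with probability at least $1-3\alpha$ over the random split and the mini-batches.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:safe}.
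\end{proof}

The three terms correspond to three reasons why the split stays hidden. The model may be too small to store it, the run may be too short to see the data, or the decoder may make too few errors to write it.

\subsection{Divergence above the Threshold}

For the converse, we must extract information from errors at nearly the rate $P$ at which they occur. A worker is \emph{pivotal} in a pattern of votes if changing its vote changes the outcome.

\begin{lemma}[A winning set of pivotal workers]\label{lem:pivot}
Let $\mathbf w$ be positive and tie-free, with $\max_mw_m\le r\min_mw_m$ for an integer $r$. Let all $p_m\le1/2$, and put $P=P(\mathbf w,\mathbf p)$. There is a winning set $W$ each of whose members is pivotal, in the BSC model, with probability at least
\begin{align}\label{eq:lambda}
\lambda=\frac PM\Big(\frac{\pmin}{2M}\Big)^r .
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pivot}.
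\end{proof}

The next theorem is our main result. It allows heterogeneous batch sizes and a general noise law.

\begin{theorem}[Divergence on a random split]\label{thm:fail}
Let $M\ge2$ and $\sigma^2\ge3$. Let $\nu$ be a law on $[-V_0,V_0]$ with mean $1$ and variance at most $\sigma^2/2$. Let $p_m$ be the probability that a sum of $B_m$ independent draws from $\nu$ is nonpositive, and assume $(2/3)^{B_m}\le p_m\le1/2$. Suppose that the server uses either
\begin{itemize}
\item fixed weights $\mathbf w$ as in Lemma~\ref{lem:pivot}, in which case set $p_0=1/2$; or
\item federated voting with $M$ odd, in which case set $\mathbf w=(1,\dots,1)$ and $r=1$.
\end{itemize}
Put $P=P(\mathbf w,\mathbf p)$, let $T_0\le T$, and assume
\begin{align}\label{eq:fail}
S\ge\Gamma,\qquad\min\{N,\,T_0,\,NT_0P\}\ge\Gamma S,\qquad\text{where }\ \Gamma=\Big(\frac{MBV_0\ln(3NTS)}{p_0\,\pmin}\Big)^{Cr}.
\end{align}
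Then there are a strongly convex quadratic $f$ and a point $\x^1$, with $1\le\Delta\le2$ and $2\le\|\mathbf L\|_1\le3$, such that every $\delta\in(0,1]$ admits smooth losses with average $f$ and the following properties.
\begin{enumerate}
\item[(a)] Assumption~\ref{a3} holds, and the pooled cross-over probabilities are at most $p_m+\varepsilon$ at every $(\x,n)$.
\item[(b)] With probability at least $0.9$ over the random split and the mini-batches,
\begin{align}\label{eq:growth}
\|\nabla f(\x^t)\|_1\ge\max\{1-\delta T_0,\ \delta(t-T_0)\}\qquad\text{for all }t\le T .
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fail}.
\end{proof}

Take $\delta=\delta_T=\Theta(1/\sqrt T)$ and $T_0=\lfloor T/2\rfloor$. By (a) and \eqref{eq:slack}, the weights $\mathbf w$ have pooled decoding error probability at most $4P/3$. For $P\le1/4$, pooled sampling thus gives $\mathbb E[G_T]=\mathcal O(1/\sqrt T)$, whereas a fixed random split gives $G_T=\Omega(\sqrt T)$. Hence condition \eqref{eq:safe} is optimal up to a factor of the form $\Gamma$. If \eqref{eq:fail} already holds for some $T_0\le1/(2\delta)$, no iterate has gradient norm below $1/2$, so early stopping does not help either.

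Unlike those of Theorem~\ref{thm:stall}, these losses depend on $\delta$ and $T$. They also vary rapidly between possible iterates, which the assumptions of \cite{park} permit because they constrain only the smoothness of $f$.

\subsection{The Number of Workers}

\begin{corollary}[Critical number of workers]\label{cor:workers}
Let $M\ge2$ and $\sigma^2\ge3$. Let the batch sizes take $k$ distinct values, each at least $8k\sigma^2$, and put $\BGM=(\prod_mB_m)^{1/M}$. Let $\delta=\delta_T$ and $\Gamma=(MB\ln(3NTS)/p_0)^{Cr}$, and assume $S\ge\Gamma$ and $\min\{N,T\}\ge\Gamma S$. For a random split, each conclusion below holds with probability at least $0.9$.
\begin{enumerate}
\item[(a)] If $M\ln\frac{\BGM}{4\sigma^2}\ge2\ln\frac{\Gamma NT}S$, the weights $w_m=\ln(B_m/\sigma^2-1)$ give $G_T\le90\,\bar G_T$ on any problem satisfying Assumptions~\ref{a1}--\ref{a3}.
\item[(b)] If $M\ln\frac{36k\BGM}{\sigma^2}\le2\ln\frac{NT}{\Gamma S}$, each decoder of Theorem~\ref{thm:fail} has $G_T=\Omega(\sqrt T)$ on some such problem with $\bar G_T=\mathcal O(1/\sqrt T)$.
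\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:workers}.
\end{proof}

For fixed $k$, the two bounds on $M$ agree to a factor $1+o(1)$ when $\BGM/\sigma^2\to\infty$ and $\ln\Gamma=o(\ln(NT/S))$. Under pooled sampling, the error exponent affects only the factor $1/(1-2P)$. On fixed shards, it determines how long training is guaranteed to remain safe.

\section{Conclusion}

We have shown that the guarantee for signSGD with weighted voting extends to fixed IID shards while $\min\{N,T,NTP\}$ is below the shard size, and that it can fail beyond this point, up to the factor $\Gamma$. The examples are worst-case constructions and $\Gamma$ is large, so they do not predict divergence on standard benchmarks. It remains open whether the same threshold holds when each sample loss is as smooth as $f$.

\appendices

\section{Proof of Theorem~\ref{thm:stall}}\label{app:stall}

Put $k=(M-1)/2$, $\pi=S^{-(k+2)}$, $\gamma=\pi/20$, and $A=6/p_0\ge12$.

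{\bf Coordinates:} A \emph{test} is a triple $(a,b,Z)$, where $a\ne b$ are points of $\D$ and $Z\subset\D\setminus\{a,b\}$ has size $k$. Its twin tables \eqref{eq:twins} have $A^-=\{a\}$, $A^+=\{b\}$, $V=B^2$, and background $-B$ on $Z$ and $1$ elsewhere. For large $S$, they have positive mean and $\rho\le1$. Give each test two coordinates, one for each table. Its gap is the coordinate of $c$ minus the coordinate of $c'$.

Index these coordinates by $n\ge1$, and let $c_n$ be their tables. Add a clock coordinate $x_0$. Start from $x^1_0=\Lambda$ and $x^1_n=2A$ for $n\ge1$, where $\Lambda$ will be large, and write $s=\Lambda-x_0$.

{\bf The recording term:} Take smooth functions $\chi,\beta:\mathbb R\to[0,1]$. Let $\chi$ equal $1$ on $[A,A+1]$ and vanish outside $(A-\gamma,A+1+\gamma)$. Let $\beta$ have compact support and equal $1$ on $[1,4A]$. Put
\begin{align}
H(\x;d)=\chi(s)\sum_{n\ge1}(\hat c_n(d)-1)\int_0^{x_n}y\beta(y)\,dy .
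\end{align}
For $n\ge1$, we have $\partial_n(f+H)=x_n[1+\chi(s)\beta(x_n)(\hat c_n(d)-1)]$. The derivative $\partial_0H$ is bounded independently of $\Lambda$, and it vanishes unless $s\in[A-1,A+2]$. For large $\Lambda$, it follows that $|\partial_0H|\le|x_0|/2$ everywhere. Thus $f+H$ has normalized variance at most $1$ and produces no wrong vote on the clock.

{\bf The trapping term:} Let $\mathcal Q$ be the box on which $s\in[0,A+6]$ and $x_n\in[1,4A]$ for $n\ge1$. For each unordered partition $\Pi$ of $\D$ into $M$ cells of size $S$, let $\mathcal X_\Pi$ consist of the points of $\mathcal Q$ with $s\ge A+3$ such that
\begin{itemize}
\item every test $(a,b,Z)$ with $a,b$ in different cells has gap at most $\pi/2$;
\item for all $a\neq b$ in the same cell, some test $(a,b,Z)$ has gap at least $\pi$.
\end{itemize}
These sets are compact and pairwise disjoint. Choose smooth $\psi_\Pi:\mathbb R^N\to[0,1]$ equal to $1$ near $\mathcal X_\Pi$, with disjoint compact supports on which $s>A+2$ and all coordinates are positive. Let $c_\Pi$ be the trap table of a union of $k+1$ cells of $\Pi$. By \eqref{eq:trap}, we can arrange that $\rho(c_\Pi)<\sigma^2$.

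Put $f_0=f(\x^1)-\Lambda(A+5)$. On $\mathcal Q$, we have $f=f(\x^1)-\Lambda s+\mathcal O(1)$ as $\Lambda\to\infty$. Fix $\Lambda$ so large that $f_0\ge0.99f(\x^1)$ and, on $\mathcal Q$,
\begin{align}\label{eq:levels}
s\le A+4\ \Longrightarrow\ f>f_0+1,\qquad\qquad f>f_0\ \Longrightarrow\ s<A+5.5 .
\end{align}
For $\omega\in(0,1/2)$, take a smooth $\Phi$ that vanishes on $[f_0+2\omega,\infty)$. Require that $0\le\Phi'\le1$, that $\Phi'=1$ on $[f_0-\omega,f_0+\omega]$, and that $\Phi'=0$ below $f_0-2\omega$. Then $|\Phi|\le4\omega$. Define
\begin{align}
F(\x;d)=f(\x)+H(\x;d)+\sum_\Pi\psi_\Pi(\x)\,(\hat c_\Pi(d)-1)\,\Phi(f(\x)).
\end{align}
These losses average to $f$ and have bounded Hessians. On the support of $\psi_\Pi$, the term $H$ vanishes and
\begin{align}
\partial_nF=x_n\big[1+\psi_\Pi\Phi'(f)(\hat c_\Pi(d)-1)\big]+\mathcal O(\omega)
\end{align}
for all $n\ge0$. The coordinates are bounded away from zero there, so Assumption~\ref{a3} holds once $\omega$ is small.

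{\bf The split is recorded:} Fix a split with underlying partition $\Pi$, and run signSGD-MV with $\delta\le\gamma$. While $s\le A+4$, induction and \eqref{eq:levels} show that the trapping term vanishes near the iterate, that $s=(t-1)\delta$, and that $|x_n-2A|\le s$ for $n\ge1$. Gaps do not change when $\chi(s)=0$. At most $4\gamma/\delta$ iterations have $0<\chi(s)<1$, and together they change a gap by at most $8\gamma=0.4\pi$.

At least $1/\delta-1$ iterations have $\chi(s)=1$, and in them coordinate $n$ uses $c_n$. If $a$ and $b$ lie in different shards, Lemma~\ref{lem:twins} shows that the gap of $(a,b,Z)$ does not change in these iterations.

If $a$ and $b$ lie in the same shard, let $Z$ contain one point from each of $k$ other shards. Since $c\le c'$, the gap cannot decrease in these iterations. In each of them, independently and with probability at least $\pi$, all of $a$, $b$, and $Z$ are sampled. Exactly $k+1$ votes are then wrong for $c$ and exactly $k$ for $c'$, so the gap grows by $2\delta$. By the law of large numbers, the total growth is at least $1.5\pi$ for all such pairs $a,b$, with probability tending to $1$ as $\delta\to0$. We work on this event.

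{\bf The iterates stall:} Let $t_1$ be the first iteration with $s\ge A+3.5$. Let $I$ be the segment through $\x^{t_1}$ in the direction $(1,\dots,1)$ on which $s\in[A+3,A+6]$. Gaps are constant along $I$, so $I\subset\mathcal X_\Pi$. On $I$,
\begin{align}
\nabla F(\x;d)=\big[1+\Phi'(f(\x))(\hat c_\Pi(d)-1)\big]\x .
\end{align}
The $k+1$ workers whose shards form the trap set therefore cast one common vote on all coordinates, and the iterate moves parallel to $I$. It moves downhill when $f>f_0+1$, and uphill when $|f-f_0|\le\omega$.

For small $\delta$, a step along $I$ changes $f$ by less than $\omega$. By induction and \eqref{eq:levels}, all later iterates satisfy $f>f_0$ and $s\in[A+3.5,A+5.5]$. The earlier iterates also satisfy $f>f_0$, which proves the claim for signSGD-MV.

Before $t_1$, at most $2/\delta$ iterations are non-unanimous, and all of them have $t\ge(A-1)/\delta$. Since $2/(A-1)\le p_0$, Lemma~\ref{lem:fv} gives the claim for signSGD-FV. \hfill$\square$

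\section{Proof of Theorem~\ref{thm:safe}}\label{app:safe}

As in \cite{bernstein,park}, Assumption~\ref{a2} gives
\begin{align}
f(\x^{t+1})-f(\x^t)\le-\delta\|\nabla f(\x^t)\|_1+\frac{\delta^2}2\|\mathbf L\|_1+2\delta\sum_n|\partial_nf(\x^t)|\,\mathbf 1_{\{\hat U^t_n\ne U^t_n\}} .
\end{align}
Let $\tau\le T$ be a random time such that the event $\{t\le\tau\}$ is determined before iteration $t$. Suppose that on this event every conditional decoding error probability is at most $1/3$. Summing over $t\le\tau$ and taking expectations yields
\begin{align}\label{eq:descent}
\mathbb E\sum_{t\le\tau}\|\nabla f(\x^t)\|_1\le3\Big(\frac\Delta\delta+\frac{\delta T\|\mathbf L\|_1}2\Big)=3T\bar G_T .
\end{align}
We distinguish cases according to the minimum in \eqref{eq:safe}.

{\bf The minimum is $T$:} Condition on all earlier mini-batches, but not on the split. The split is then uniform among those consistent with them. Call the next tuple of mini-batches \emph{fresh} if they are pairwise disjoint and contain no point sampled before. By symmetry, a fresh tuple is uniformly distributed, under both sharded and pooled sampling. In either model, a union bound shows that freshness fails with probability at most $MB^2T/S\le1/12$.

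The two laws are thus within $1/12$ in total variation, and the conditional error probability is at most $P+1/12\le1/3$. Apply \eqref{eq:descent} with $\tau=T$, and then Markov's inequality.

{\bf The minimum is $N$ or $NTP/\alpha$:} In the first case, let $\mathcal X=\x^1+\delta\{-T,\dots,T\}^N$, which has $(2T+1)^N$ points. In the second case, let $k=\lceil2NTP/\alpha\rceil$. The iterate $\x^t$ is determined by $t$ and the positions of the earlier decoding errors, whatever the weights are. Let $\mathcal X$ be the set of points obtained from some $t\le T$ and some set of at most $k$ positions. Then $|\mathcal X|\le T(NT+1)^k$. In both cases, $\mathcal X$ does not depend on the split.

Fix $\x\in\mathcal X$, $n$, and $m$. The fraction of $B_m$-subsets of $\D_m$ that vote wrongly has mean at most $p_m$. Reveal the points of $\D_m$ one at a time. Two outcomes of one step can be coupled so that the final shards differ in at most one point, and this changes the fraction by at most $B/S$. By Azuma's inequality, the fraction exceeds $p_m+\varepsilon$ with probability at most $\exp(-\varepsilon^2S/(2B^2))$. By \eqref{eq:safe} and a union bound, with probability at least $1-\alpha$ this happens for no $(\x,n,m)$. Fix such a split.

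Given the split, the workers are independent. By \eqref{eq:slack}, the conditional decoding error probability is at most $4P/3\le1/3$ whenever $\x^t\in\mathcal X$. Let $\tau$ be the largest $t\le T$ such that $\x^1,\dots,\x^t\in\mathcal X$.

In the first case, $\tau=T$. In the second case, $\tau<T$ requires more than $k$ errors in the first $\tau$ iterations. Their expected number is at most $4NTP/3$, so $\mathbb P[\tau<T]\le\alpha$. Finally, the sum in \eqref{eq:descent} exceeds $3T\bar G_T/\alpha$ with probability at most $\alpha$. The three exceptional events have total probability at most $3\alpha$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:pivot}}\label{app:pivot}

Order the weights as $w_1\ge\dots\ge w_M$, and let $W$ be the shortest winning initial segment. Since the weights are tie-free and $p_m\le1/2$, we have $P\le1/2$. Let $\lambda_j$ be the probability that $j$ is pivotal. The Efron--Stein inequality gives $P(1-P)\le\sum_jp_j(1-p_j)\lambda_j$. So the patterns in which some worker is pivotal have total probability at least $2P/M$.

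Fix $m\in W$ and such a pattern, with votes $e_j\in\{\pm1\}$. Its margin $|\sum_jw_je_j|$ is less than $2w_1$. One at a time, change the votes of the workers $j\ge m$ who agree with the outcome. Since $\{m,\dots,M\}$ is winning, the outcome eventually changes. It does so within $r$ steps, because each step moves the weighted sum by at least $2w_M$. After at most $r-1$ steps, some $l\ge m$ is therefore pivotal.

If $l\ne m$, let $y$ be the weighted sum of the current votes other than those of $l$ and $m$. Then $|y+w_me_m|<w_l$, which implies $|y+w_le_m|<w_m$. So $m$ is pivotal once we set $e_l=e_m$.

Thus each of these patterns is within Hamming distance $r$ of a pattern in which $m$ is pivotal. The latter is at least $\pmin^r$ times as likely, and it arises from at most $(M+1)^r\le(2M)^r$ patterns. Hence $\lambda_m\ge\lambda$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

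Write $\x=(\mathbf u,\mathbf z)\in\mathbb R^2\times\mathbb R^{N-2}$, and let
\begin{align}
f(\x)=\frac12\|\mathbf u\|_2^2+\frac1{8NT^2}\|\mathbf z\|_2^2,\qquad\mathbf u^1=(1,1),\qquad\mathbf z^1=(-2T,\dots,-2T).
\end{align}
The bounds on $\Delta$ and $\|\mathbf L\|_1$ hold. The iterates lie in the grid $\x^1+\delta\{-T,\dots,T\}^N$. Let $\mathcal G$ be the projection of this grid to the $\mathbf z$-coordinates. All points of $\mathcal G$ have negative coordinates, so a vote on a $\mathbf z$-coordinate is wrong exactly when the mini-batch sum of its table is nonpositive.

Call a table \emph{admissible} if $\rho(c)<\sigma^2$ and, for every $m$, at most a fraction $p_m+\varepsilon$ of the $B_m$-subsets of $\D$ have a nonpositive sum. Note that the hypothesis on $p_m$ forces $B_m\ge2$.

\subsection{From Tables to Losses}

Suppose that an admissible table $c_{n,\zeta}$ is given for each coordinate $n$ and each $\zeta\in\mathcal G$. We construct losses that satisfy (a), and for which coordinate $n$ uses $c_{n,\zeta}$ at every grid point $(\mathbf u,\zeta)$.

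Take smooth $\psi_\zeta:\mathbb R^{N-2}\to[0,1]$ equal to $1$ near $\zeta$, with disjoint compact supports in the open negative orthant. Take smooth $\beta_n:\mathbb R\to[0,1]$ equal to $1$ at the grid values of coordinate $n$ and supported within distance $\omega$ of them. Put
\begin{align}
F(\x;d)=f(\x)+\sum_{\zeta\in\mathcal G}\psi_\zeta(\mathbf z)\sum_n(\hat c_{n,\zeta}(d)-1)\int_0^{x_n}L_ny\,\beta_n(y)\,dy .
\end{align}
These losses average to $f$ and use the required tables on the grid. Outside the supports of the $\psi_\zeta$, they equal $f$.

The integrals are uniformly $\mathcal O(\omega)$ as $\omega\to0$. On the support of $\psi_\zeta$, it follows that
\begin{align}
\partial_nF(\x;d)=\big[1-\theta+\theta\,\hat c_{n,\zeta}(d)+\mathcal O(\omega)\big]\,\partial_nf(\x),\qquad\theta=\psi_\zeta(\mathbf z)\beta_n(x_n)\in[0,1].
\end{align}
The error term is absent for the $\mathbf u$-coordinates, and $\partial_nf$ is bounded away from zero for the $\mathbf z$-coordinates. For small $\omega$, Assumption~\ref{a3} follows. There are finitely many tables and mini-batches, so for small $\omega$ every mini-batch with a positive sum of $c_{n,\zeta}$ also votes correctly throughout this support. This proves (a). It remains to choose the tables.

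\subsection{A Block That Records a Mini-Batch}

Let $V=BV_0$ and $\kappa=\lceil\log_2K\rceil$. By Bertrand's postulate, there is a prime $q=\mathcal O(M^2V^2\kappa/\pmin)$ with
\begin{align}\label{eq:q}
q>2(2MB+1)\kappa,\qquad 4MB/q\le\varepsilon/2,\qquad 36V^2/q\le0.05 .
\end{align}
Since $S\ge\Gamma$, we have $K\ge q$. Identify the points of $\D$ with distinct polynomials of degree less than $\kappa$ over $\mathbb F_q$, taken from $\lceil K/q\rceil$ cosets of the constant polynomials. At any position $i\in\mathbb F_q$, each value is then taken by at most $2K/q$ points.

A \emph{test} is a triple $(i,\xi,\xi')\in\mathbb F_q^3$ with $\xi\ne\xi'$. It marks $A^-=\{d:d(i)=\xi\}$ and $A^+=\{d:d(i)=\xi'\}$, which together have at most $4K/q$ points. There are $\ell\le q^3$ tests. A \emph{block} consists of $2\ell$ of the $\mathbf z$-coordinates, two for each test. It is \emph{blank} if all its gaps are zero. To \emph{probe} a block with a background $h$ means to let its coordinates use the twin tables \eqref{eq:twins} for one iteration.

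A block \emph{certifies} a pair $(a,b)$ of distinct points if, at more than $q/2$ positions $i$, we have $a(i)\ne b(i)$ and the test $(i,a(i),b(i))$ has a nonzero gap.

\begin{lemma}[Certificates]\label{lem:cert}
After a blank block is probed with $h$, it certifies only pairs that lie in a common mini-batch. If worker $m$ is pivotal in the votes that $h$ itself would produce, the block certifies every pair in the mini-batch of $m$.
\end{lemma}
\begin{proof}
Fix $(a,b)$. Call a position $i$ clean if $a(i)\ne b(i)$ and no sampled point other than $a$ and $b$ takes the value $a(i)$ or $b(i)$ there. Distinct polynomials agree at fewer than $\kappa$ positions. So at most $(2MB+1)\kappa<q/2$ positions are not clean.

At a clean position, the test $(i,a(i),b(i))$ marks no sampled point other than $a$ and $b$. If these two do not share a mini-batch, the twins receive identical votes by Lemma~\ref{lem:twins}, and the gap stays zero. If they share the mini-batch of $m$, then $m$ votes differently on the twins, and all other workers vote as under $h$. The gap becomes nonzero when $m$ is pivotal.
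\end{proof}

\subsection{The Tables}

Reserve one $\mathbf z$-coordinate as a clock. It always uses the constant table, so it equals $-2T+\delta(t-1)$, and $t$ can be read from $\mathbf z$. From the other $\mathbf z$-coordinates, form $J=\lfloor(N-3)/(2\ell)\rfloor\ge N/(4\ell)$ blocks. With $\lambda$ as in \eqref{eq:lambda}, put
\begin{align}
Q=\min\{\lfloor J/2\rfloor,\lfloor1/P\rfloor\},\qquad R=\Big\lceil\frac{2S\ln(200K)}{Q\lambda}\Big\rceil .
\end{align}
Then $\min\{JP/3,1/2\}\le QP\le1$. Writing $\Gamma_1=2M(2M/\pmin)^r\ln(200K)$, we obtain
\begin{align}
R\le1+12\ell\,\Gamma_1S\max\Big\{1,\frac1{NP}\Big\},\qquad RQP\le1+\Gamma_1S .
\end{align}
For large $C$, condition \eqref{eq:fail} therefore gives
\begin{align}\label{eq:budget}
R\lceil1/p_0\rceil<T_0,\qquad 3\ell RQP\le J/200 .
\end{align}

Given backgrounds $h_{j,i}$ for $j\le R$ and $i\le Q$, we assign the tables as follows. Each rule depends only on $\mathbf z$.
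\begin{enumerate}
\item At iteration $j\lceil1/p_0\rceil$, for $j\le R$, probe the first $Q$ blank blocks with $h_{j,1},\dots,h_{j,Q}$, provided that there are $Q$ blank blocks.
\item At each iteration $t\ge T_0$, form the graph on $\D$ of all certified pairs, and list its components of size exactly $S$ in a fixed order. If there are at least $\lceil M/2\rceil$, let $\mathcal U_1$ be the union of the first $\lceil M/2\rceil$, and let $\mathcal U_2=\D\setminus\mathcal U_1$. Otherwise, let $\mathcal U_1$ be the union of all of them, and let $\mathcal U_2=\emptyset$. The coordinates $u_1$ and $u_2$ use the trap tables of $\mathcal U_1$ and $\mathcal U_2$.
\item In all other cases, a coordinate uses the constant table.
\end{enumerate}
A block that is not blank is never probed again, so it keeps its gaps.

{\bf Admissibility:} Each trap set has at most $\lceil M/2\rceil S\le2K/3$ points. For small $\eta$, its table has $\rho<3\le\sigma^2$ by \eqref{eq:trap}, and its cross-over probability is at most $(2/3)^{B_m}\le p_m$. So it is admissible.

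Draw all values $h_{j,i}(d)$ independently from $\nu$. Call a background $h$ \emph{regular} if
\begin{itemize}
\item its mean is within $0.05$ of $1$;
\item the mean of $(h-1)^2$ is at most $\sigma^2/2+0.1$;
\item for each $m$, at most a fraction $p_m+\varepsilon/2$ of the $B_m$-subsets of $\D$ have a nonpositive sum.
\end{itemize}
Changing one value moves these statistics by at most $2V_0/K$, $4V_0^2/K$, and $B/K$, respectively. By the bounded differences inequality, $h$ is irregular with probability at most $(M+3)\exp(-\Omega(K\varepsilon^2/(B^2V_0^4)))$. There are $RQ\le NT$ backgrounds and $S\ge\Gamma$, so all of them are regular with probability at least $0.99$.

A twin table replaces at most $4K/q$ values of its background by numbers of magnitude at most $2V$. If the background is regular, \eqref{eq:q} shows that the table has mean at least $0.9$ and $\rho\le(\sigma^2/2+0.2)/0.81<\sigma^2$. Its cross-over probability is at most $p_m+\varepsilon/2+4B/q\le p_m+\varepsilon$. So it is admissible.

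\subsection{A Winning Set of Shards Is Recovered}

Fix the split and use the weights $\mathbf w$. For arbitrary backgrounds, run the $\mathbf z$-coordinates by declaring a vote wrong when its mini-batch sum is nonpositive. This process agrees with the algorithm when all backgrounds are regular. The following probabilities are over both backgrounds and mini-batches.

{\bf Blank blocks do not run out:} Fix $(j,i)$ and one of the $2\ell$ twin tables built on $h_{j,i}$. The votes it would receive in the $j$th probing iteration are independent, since they depend on disjoint shards. Worker $m$ samples a marked point with probability at most $4MB/q$, so it is wrong with probability at most $p_m+\varepsilon$.

By \eqref{eq:slack}, the probability that any of the $2\ell$ tables would be decoded wrongly is at most $3\ell P$. By \eqref{eq:budget} and Markov's inequality, with probability at least $0.99$ this occurs for at most $J/2$ indices $(j,i)$. At least $J/2\ge Q$ blocks are then blank at all times.

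{\bf The certificates connect each shard of $W$:} Let $m$ belong to the set $W$ of Lemma~\ref{lem:pivot}. Given the mini-batches, the $Q$ backgrounds of a probing iteration produce independent BSC patterns with parameters $\mathbf p$. Worker $m$ is pivotal in at least one of them with conditional probability at least $1-(1-\lambda)^Q\ge Q\lambda/2$, since $Q\lambda\le1$.

Let $A\subset\D_m$ have size $s$ with $1\le s\le S/2$. Since $B_m\ge2$, the mini-batch of $m$ meets both $A$ and $\D_m\setminus A$ with probability at least $s/S$. The probing iterations are independent. Hence the probability that these two events never occur together is at most
\begin{align}
\exp\Big(-\frac{RQ\lambda s}{2S}\Big)\le(200K)^{-s}.
\end{align}
The sum over $m$ and $A$ is at most $M\sum_{s\ge1}S^s(200K)^{-s}\le0.01$.

By Lemma~\ref{lem:cert}, no certified pair joins different shards. So with probability at least $0.98$, every $\D_m$ with $m\in W$ is a component of the certificate graph. This bound holds for every split, and hence also for a random split. By averaging, there is a fixed choice of regular backgrounds for which the event has probability at least $1-0.02/0.99>0.9$. Fix this choice, and work on this event.

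\subsection{Divergence}

Every component of size $S$ is a shard. If there are fewer than $\lceil M/2\rceil$ such components, the owners of $\mathcal U_1$ include $W$ and form a winning set. Otherwise, the owners of $\mathcal U_1$ and of $\mathcal U_2$ are complementary sets, and one of them is winning because the weights are tie-free.

Let $u_i$ be the corresponding coordinate. From iteration $T_0$ on, it is decoded wrongly whenever $u_i\ne0$. So $|u_i|$ grows by $\delta$ in every such iteration, as it also does when $u_i=0$. Up to iteration $T_0$, we have $|u_i|\ge1-\delta T_0$. Since $\|\nabla f\|_1\ge|u_i|$, this proves \eqref{eq:growth} for fixed weights.

For federated voting, take equal weights above. Then $|W|=(M+1)/2$, so $\mathcal U_1$ consists of $(M+1)/2$ shards. Votes on $\mathbf z$ are non-unanimous only at multiples of $\lceil1/p_0\rceil$. Votes on each $\mathbf u$-coordinate are unanimous before $T_0$, and afterwards the owners of $\mathcal U_1$ vote alike. Lemma~\ref{lem:fv} completes the proof. \hfill$\square$

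\section{Proof of Corollary~\ref{cor:workers}}\label{app:workers}

For (a), take $p_m=\sigma^2/B_m\le1/8$, so that $w_m=\ln\frac{1-p_m}{p_m}$. Markov's inequality gives $P(\mathbf w,\mathbf p)\le1/4$. The Bhattacharyya bound gives
\begin{align}
P(\mathbf w,\mathbf p)\le\mathbb E\,e^{(w(E)-w(E^c))/2}=\prod_m2\sqrt{p_m(1-p_m)}\le\Big(\frac{4\sigma^2}{\BGM}\Big)^{M/2}\le\frac S{\Gamma NT}.
\end{align}
Since $\pmin\ge1/B$, Theorem~\ref{thm:safe} applies with $\alpha=1/30$.

For (b), let $b_1,\dots,b_k$ be the distinct batch sizes. Let $X=-b_j$ with probability $\sigma^2/(16kb_j^2)$ for each $j$, and let $X=1$ otherwise. Then $\mathbb EX\ge63/64$ and $\mathbb E(X-1)^2\le\sigma^2/4$. The law $\nu$ of $X/\mathbb EX$ thus has variance at most $\sigma^2/2$, and we may take $V_0=2B$.

One draw equal to $-B_m$ makes a sum of $B_m$ copies of $X$ negative. Together with Chebyshev's inequality, this gives
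\begin{align}
\Big(\frac23\Big)^{B_m}\le\frac2{B_m^2}\le\frac{\sigma^2}{32kB_m}\le p_m\le\frac1{16},
\end{align}
where we used $B_m\ge8k\sigma^2\ge24$.

Put $l_m=\ln\frac{1-p_m}{p_m}$. A greedy choice gives a set $E$ with $|l(E)-l(E^c)|\le\max_ml_m\le\ln(1/\pmin)$. The probability that $E$ is exactly the set of wrong voters equals $e^{(l(E^c)-l(E))/2}\prod_m\sqrt{p_m(1-p_m)}$, and the analogous formula holds for $E^c$. For tie-free weights, one of these two sets is winning. Therefore
\begin{align}
P(\mathbf w,\mathbf p)\ge\sqrt{\pmin}\prod_m\sqrt{p_m(1-p_m)}\ge\frac1B\Big(\frac{\sigma^2}{36k\BGM}\Big)^{M/2}\ge\frac{\Gamma S}{BNT}.
\end{align}
For a large enough constant in the corollary, Theorem~\ref{thm:fail} applies with $T_0=\lfloor T/2\rfloor$. \hfill$\square$

\end{document}
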